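# A Sharp Sample-Size Threshold for Long-Horizon Prediction with Time-Series Privileged Information

Claude

*Autonomous unpublished manuscript*

**Abstract.** In a mixing system, the part of a future outcome that baseline features can explain shrinks exponentially with the horizon $T$. We ask how many training series $m$ are needed to learn that part in $d$ dimensions when the intermediate states are available as privileged information. Without these states, every learner needs a number exponential in $T$. With them, we show that the answer in Gaussian-linear systems depends on a spectral gap. If the outcome is carried by a few modes that decay more slowly than the rest, a constant number of series per dimension suffices for all horizons $T=o(m)$. The relative error of the recursive estimator LuPTS then has an explicit finite limit when $d/m$ is below a critical value, and grows exponentially in $T$ above it. The same threshold limits every unbiased learner. If all modes decay at the same rate, order $dT$ series are necessary and sufficient, and we find the exact asymptotic minimax error over all learners.

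## 1 INTRODUCTION

Distant outcomes are hard to predict, and it is harder still to learn how to predict them. A patient's condition several years from now may depend only weakly on today's measurements. A regression on those measurements must find this weak signal among many features, against the noise accumulated over all the years in between.

Follow-up visits offer a way around this. They are an instance of *privileged information* (Vapnik and Vashist, 2009): recorded for the training subjects, but unknown when a prediction is made. Karlsson et al. (2022) proposed to fit each transition of the series by least squares and to compose the fits. They proved that this estimator, LuPTS, never has larger risk than ordinary least squares (OLS) in a Gaussian-linear system. In their simulations, its advantage widens as the series gets longer.

That guarantee does not say *how far ahead* one can learn to predict. At long horizons OLS is exponentially worse than predicting zero, so an estimator can improve on it and still be useless. LuPTS, for its part, multiplies $T$ estimates. When $d/m$ is constant, none of them is consistent, and one might expect their errors to compound. We determine when they do.

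**Contributions.** We measure error relative to the explainable variance and let the dimension, sample size and horizon grow together. We first show that the variance of LuPTS obeys a scalar renewal relation, accurately enough to follow it at exponentially small scales. For systems with a gap, this gives a sharp threshold in $d/m$ and the limiting error below it (Theorem 1). For systems with equal decay rates, we obtain the limiting error of LuPTS and the minimax error (Theorem 2). In both regimes, no learner without privileged information improves on predicting zero in the worst case, up to a vanishing term (Proposition 1).

## 2 PROBLEM SETTING

We observe $m\ge d+2$ independent copies of $(X_1,\dots,X_T,Y)$, with $X_t\in\mathbb R^d$ and $Y\in\mathbb R$. They form the rows of $\mathbf X_t\in\mathbb R^{m\times d}$ and $\mathbf Y\in\mathbb R^m$. A *classical* learner uses only $(\mathbf X_1,\mathbf Y)$. A *privileged* learner may use all the data. Both predict from $X_1$ alone.

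**Assumption 1 (Gaussian-linear system).** For $1\le t<T$,
$$X_{t+1}=A_t^\top X_t+\epsilon_{t+1},\qquad Y=\beta^\top X_T+\epsilon_Y,$$
where $X_1$ and the noise terms are independent centered Gaussians with arbitrary nonsingular covariances.

The best predictor is $\theta^\top X_1$ with $\theta=A_1\cdots A_{T-1}\beta$, and we assume $\theta\neq0$. Let $S_t=\mathbf X_t^\top\mathbf X_t$, and let $P_t=\mathbf X_tS_t^{-1}\mathbf X_t^\top$. Composing the least-squares fits $\hat A_t=S_t^{-1}\mathbf X_t^\top\mathbf X_{t+1}$ and $\hat\beta=S_T^{-1}\mathbf X_T^\top\mathbf Y$ gives
$$\hat\theta_{\rm LuPTS}=\hat A_1\cdots\hat A_{T-1}\hat\beta=U_T^\top\mathbf Y,\qquad U_1=\mathbf X_1S_1^{-1},\quad U_t=P_tU_{t-1},$$
whereas $\hat\theta_{\rm OLS}=U_1^\top\mathbf Y$. Neither estimator's predictions change under an invertible linear change of coordinates at any time point. We therefore work in coordinates where $\operatorname{Cov}(X_t)=I$ for all $t$.

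Write $\Pi_{st}=A_s\cdots A_{t-1}$, with $\Pi_{tt}=I$, and define
$$\kappa_{st}=\tfrac1d\|\Pi_{st}\|_F^2,\qquad v_t=\operatorname{Var}\mathbb E[Y\mid X_t]=\|\Pi_{tT}\beta\|^2,\qquad v_{T+1}=\operatorname{Var}Y .$$
Here $\kappa_{st}$ is the mean squared canonical correlation between $X_s$ and $X_t$. It describes the memory of a *typical* feature, while $v_t$ describes the memory that matters for the outcome. Since $\|A_t\|\le1$, both $\kappa_{st}$ and $v_s$ are nondecreasing in $s$. The explainable fraction of variance is $R^2=v_1/v_{T+1}$.

Our criterion is the *relative error*
$$\mathcal E(\hat\theta)=\frac{\mathbb E\|\hat\theta-\theta\|^2}{\|\theta\|^2}.$$
It is the excess prediction risk of $\hat\theta$ divided by that of predicting zero. Thus an estimator is useful exactly when $\mathcal E<1$. For OLS, $\mathcal E=\frac{d}{m-d-1}\cdot\frac{1-R^2}{R^2}$.

## 3 LEARNING AT LONG HORIZONS IN LINEAR DYNAMICAL SYSTEMS

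We begin with two benchmarks, both obtained by standard arguments in Appendix A. By a *rotation* of a system we mean the system with $A_1$ replaced by $OA_1$, for an orthogonal matrix $O$. This changes neither $\kappa$, nor $v$, nor the error of LuPTS.

**Proposition 1.** *(i) For every system and every classical learner, biased or not, the supremum of $\mathcal E$ over rotations is at least*
$$1-\frac md\log\frac1{1-R^2}.$$
*(ii) Among privileged learners that are unbiased throughout Assumption 1, LuPTS has the smallest relative error at every system.*

So classical learning needs order $d/R^2$ series when $R^2$ is small. A lower bound for LuPTS applies to all unbiased learning.

### 3.1 Variance Propagation Through A Renewal Relation

Let $q_t=\mathbb E\|U_t\|_F^2$. This is the weight with which noise entering after time $t$ reaches the estimate.

**Lemma 1.** *LuPTS is unbiased, $\frac d{m-d-1}=q_1\ge q_2\ge\dots\ge q_T$, and*
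$$\mathcal E(\hat\theta_{\rm LuPTS})=\sum_{t=1}^Tq_t\,\frac{v_{t+1}-v_t}{v_1}\ \ge\ \frac1m\log\frac1{R^2}.\tag{1}$$

The factors multiplying $q_t$ typically grow exponentially, so everything depends on how fast $q_t$ decays. Define
$$\gamma_m=\frac d{m-1},\qquad g_{st}=\frac{1-\gamma_m}{1-\gamma_m\kappa_{st}} .$$

**Lemma 2.** *Fix $\gamma_0,\varepsilon\in(0,1)$. There are constants $C=C(\gamma_0)$, $c=c(\gamma_0,\varepsilon)>0$ and $m_0=m_0(\gamma_0,\varepsilon)$ with the following property. For $m\ge m_0$, $d\le\gamma_0m$, any system and any $1\le s<t\le T$,*
$$\Big|q_t-g_{st}^2H_{st}-\sum_{k=s}^{t-1}(g_{k+1,t}-g_{kt})\,q_k\Big|\le\varepsilon(q_s+H_{st})+(t-s)e^{-cm},\tag{2}$$
*where the numbers $H_{st}\ge 0$ satisfy $H_{1t}=\kappa_{1t}q_1$ and*
$$H_{st}\le C\Big(\kappa_{1t}+\sum_{k<s}\kappa_{k+1,t}\,q_k\Big)+e^{-cm}.\tag{3}$$

The lemmas are proved in Appendices A and B.

**Remark 1.** With $s=1$, (2) is a closed recursion for $q_t$ that involves the transitions only through $\kappa$. Its error $\varepsilon q_1$, however, swamps $q_t$ at long horizons. We therefore also use $s=t-L$ for a fixed window $L$. The error is then proportional to a *recent* value of $q$, and (3) controls the older history.

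### 3.2 A Threshold For Systems With Slow Modes

We consider a sequence of systems indexed by $m$.

**Assumption 2 (Gap).** There are constants $0<b<r<1$ and $C_0$, and a sequence $(\bar\kappa_n)_{n\ge0}$, such that:

- (a) $\kappa_{st}\le C_0(b^{t-s}+r^{t-s}/d)$ for all $s\le t$, and $\max_s|\kappa_{s,s+n}-\bar\kappa_n|\to0$ for each fixed $n$.
- (b) $C_0^{-1}\le r^{t-1}v_t/v_1\le C_0$ for all $t\le T+1$, and $r^{t-1}v_t/v_1\to1$ for each fixed $t$.

In words, the signal fades at rate $r$ and a typical feature fades faster. For example, let $T\to\infty$ and let all transitions equal a symmetric matrix with a bounded number of eigenvalues $\sqrt r$. Let its other eigenvalues lie in $[-\sqrt b,\sqrt b]$ and have a limiting distribution. Assumption 2 then holds whenever the slow modes of $X_T$ explain a nonvanishing fraction of $\operatorname{Var}Y$. The learner is told nothing about this structure, and each state may be recorded in a different unknown basis.

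Define
$$\Phi(\gamma)=\frac{1-r}{r}\sum_{n=0}^\infty\frac{\gamma\bar\kappa_n}{1-\gamma\bar\kappa_n}\,r^{-n},\qquad 0\le\gamma<1 .$$
Since $\bar\kappa_n\le C_0b^n$, this function is finite and smooth. It increases strictly from $0$, and $\bar\kappa_0=1$ gives $\Phi(r)\ge1$. Hence there is a unique $\gamma_c\in(0,r]$ with $\Phi(\gamma_c)=1$.

**Theorem 1.** *Let Assumptions 1 and 2 hold, with $d/m\to\gamma\in(0,1)$, $T\to\infty$ and $T/m\to0$.*

*(i) If $\gamma<\gamma_c$, then*
$$\mathcal E(\hat\theta_{\rm LuPTS})\ \longrightarrow\ \frac{\gamma\,\Phi'(\gamma)}{1-\Phi(\gamma)} .$$
*(ii) If $\gamma\ge\gamma_c$, then $\mathcal E(\hat\theta_{\rm LuPTS})\to\infty$. If $\gamma>\gamma_c$, there is $c>0$ such that $\mathcal E(\hat\theta_{\rm LuPTS})\ge e^{cT}$ for all large $m$.*

The proof is in Appendix C. The limit in (i) does not involve the horizon and tends to zero with $\gamma$. Any fixed relative accuracy is therefore reached with $O(d)$ series, although $R^2$ is of order $r^T$. By Proposition 1, classical learners need order $dr^{-T}$ series for the same task, and no unbiased learner has a better threshold than $\gamma_c$.

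The condition $T=o(m)$ is close to necessary. By (1), the error is unbounded whenever $T/m\to\infty$.

**Shrinkage.** The best constant multiple of an unbiased estimator has relative error $\mathcal E/(1+\mathcal E)$. So a rescaled LuPTS captures a positive fraction of the explainable variance for every $\gamma<\gamma_c$. For $\gamma\ge\gamma_c$, no constant rescaling does.

### 3.3 Systems Without A Gap

When every mode decays at the rate of the signal, the series defining $\Phi$ diverges. We now show that a price in the horizon is then unavoidable for any learner.

Fix $r\in(0,1)$. Let $\mathcal C$ be the class of systems with $\operatorname{Cov}(X_t)=I$, $\operatorname{Var}Y=1$, $\|\beta\|^2=r$ and $A_t=\sqrt r\,O_t$, where the $O_t$ are arbitrary orthogonal matrices. In this class $R^2=r^T$.

**Theorem 2.** *Let $d,T\to\infty$ with $\frac{1-r}{r}\cdot\frac{dT}m\to\lambda\in(0,\infty)$.*

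*(i) For all systems in $\mathcal C$, $\ \mathcal E(\hat\theta_{\rm LuPTS})\to e^\lambda-1$.*

*(ii) With the infimum taken over all privileged learners, which may know $r$,*
$$\inf_{\hat\theta}\ \sup_{\mathcal C}\ \mathcal E(\hat\theta)\ \longrightarrow\ 1-e^{-\lambda/2}.$$

The proof is in Appendix D. LuPTS beats predicting zero when $\lambda<\log2$, that is, from about $\frac{1-r}{r\log 2}\,dT$ series onward. Privileged information thus replaces the classical requirement $d/R^2$ by order $d\log(1/R^2)$, and no learner improves this order. Rescaled LuPTS has limiting error $1-e^{-\lambda}$, so it uses twice as many series as a minimax learner that knows the transitions are orthogonal.

## 4 EXAMPLES

We evaluate Theorem 1 in two cases. All values come from the formulas; no simulations are reported.

**One Slow Feature Among Noise.** Let $A_t=\sqrt r\,e_1e_1^\top$, $\beta=\sqrt r\,e_1$ and $\operatorname{Var}Y=1$. Then $\bar\kappa_n=0$ for $n\ge1$, so
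$$\gamma_c=r,\qquad \mathcal E(\hat\theta_{\rm LuPTS})\to\frac{\gamma(1-r)}{(1-\gamma)(r-\gamma)}\quad\text{for }\gamma<r .$$
With $r=1/2$ and ten series per dimension, the limit is $5/36$. LuPTS then captures about 86% of the explainable variance, while OLS has relative error about $(2^T-1)/9$.

Order $d$ series are also necessary here. Under a rotation, the data depend on the unknown direction only through the regression of $e_1^\top X_2$ on $X_1$. The proof of Proposition 1(i), applied to this regression, gives worst-case error at least $1-\frac md\log\frac1{1-r}$ for *every* privileged learner.

**A Closing Gap.** Give the other $d-1$ features autocorrelation $\sqrt b$, so that $\bar\kappa_n=b^n$. Summing geometric series gives
$$\Phi(\gamma)=(1-r)\sum_{j\ge1}\frac{\gamma^j}{r-b^j}.$$
Hence $\gamma_c\sim(r-b)/(1-r)$ as $b\uparrow r$. The inverse of the gap plays the role that $T$ plays in Theorem 2.

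## 5 RELATED WORK

The closest work is that of Karlsson et al. (2022), who introduced LuPTS and proved that it dominates OLS. Our proof of Lemma 2 reuses their idea of mirroring residuals. Jung and Johansson (2022) extended the guarantee to latent systems and showed that the two estimators coincide when $m\le d$. Neither paper determines how the required sample size depends on the horizon.

Quantitative comparisons of recursive and direct estimation go back at least to Cox (1960). They include results for autoregressions (Ing, 2003), causal effects (Guo and Perković, 2022), tabular value estimation (Cheikhi and Russo, 2023) and linear control systems (Somalwar et al., 2026). These are large-sample results for a fixed model. In our setting such an analysis replaces $q_t$ by $d\kappa_{1t}/m$. It would predict the error $\gamma\Phi'(0)$ in Theorem 1, missing the threshold, and $\lambda$ in place of $e^\lambda-1$ in Theorem 2.

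LuPTS is also a form of fitted value iteration. For that method, Duan and Wang (2020) use a martingale decomposition of the kind in Lemma 1 to bound absolute error, with sample sizes polynomial in the horizon. Brellmann et al. (2024) study a related discounted estimator in proportional dimension. To our knowledge, neither theorem above has a counterpart in this literature.

Mathematically, the threshold arises when a renewal kernel reaches unit mass, as in homogeneous pinning models (Giacomin, 2007). It differs from the transition for sample canonical correlations (Bao et al., 2019). In our first example, with $\gamma<1/2$, two adjacent time points produce an outlying canonical correlation only if $\gamma<r/(1+r)$. LuPTS keeps a bounded error up to $\gamma=r$.

## 6 DISCUSSION

Privileged time series change how the cost of learning grows with the horizon. It is exponential without them, linear with them when all modes decay alike, and constant when the outcome depends on a few slow modes, as long as $T=o(m)$. In the last case, the estimation errors of successive transitions stay bounded in total on one side of an explicit threshold and compound exponentially on the other.

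The results have limits. They concern relative error, and the absolute gain at long horizons is small because little can be explained. They require an exactly Markov Gaussian system, including a Gaussian baseline, and a small violation of the Markov property could outweigh a signal of size $r^T$. Finally, $\gamma_c$ is sharp for unbiased learners and their constant rescalings. A biased learner designed for low-rank dynamics may have a better threshold, which we have not determined.

## Appendix

- **A** proves Lemma 1 and Proposition 1.
- **B** proves Lemma 2, by a reflection and two Gaussian integrations by parts.
- **C** proves Theorem 1, by summing the renewal relation and controlling its tail.
- **D** proves Theorem 2.

Throughout, $\mathcal F_t=\sigma(\mathbf X_1,\dots,\mathbf X_t)$, $M_t=U_t^\top\mathbf X_t$, and $\|\cdot\|$ is the Euclidean or operator norm. We use three facts.

**(F1)** For $k\le m$, all singular values of a standard Gaussian $m\times k$ matrix lie within $\sqrt k+x$ of $\sqrt m$, with probability at least $1-2e^{-x^2/2}$ (Davidson and Szarek, 2001, Theorem II.13).

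**(F2)** For a fixed unit vector $w$, $1/(w^\top S_t^{-1}w)\sim\chi^2_{m-d+1}$. Hence $\mathbb ES_t^{-1}=I/(m-d-1)$ (Muirhead, 1982, Section 3.2).

**(F3)** Suppose $d\le\gamma_0m$ and $m$ is large. Any fixed moment of $\operatorname{tr}S_t$ is at most polynomial in $m$, and by (F2) so is any fixed moment of $\operatorname{tr}S_t^{-1}$. The integrands to which we apply this fact are bounded by fixed polynomials in $m$ and such traces, because $\|U_t\|_F^2\le\operatorname{tr}S_1^{-1}$ and $\|\Pi_{st}\|\le1$. By Hölder's inequality they are integrable, and an event of probability $e^{-cm}$ contributes at most $e^{-c'm}$ to their expectations. We let $c>0$ decrease from line to line.

## A PROOFS OF LEMMA 1 AND PROPOSITION 1

**Proof of Lemma 1.** We have $q_1=\mathbb E\operatorname{tr}S_1^{-1}=d/(m-d-1)$, and projections do not increase norms.

Write $\mathbf X_{k+1}=\mathbf X_kA_k+\mathbf E_{k+1}$. The rows of $\mathbf E_{k+1}$ are i.i.d. $\mathcal N(0,I-A_k^\top A_k)$ and independent of $\mathcal F_k$. Since $P_{k+1}\mathbf X_{k+1}=\mathbf X_{k+1}$,
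$$M_1=I,\qquad M_{k+1}=M_kA_k+U_k^\top\mathbf E_{k+1}.$$
For any fixed matrix $B$, the term $U_k^\top\mathbf E_{k+1}B$ has conditional mean zero and conditional expected squared norm $\|U_k\|_F^2(\|B\|_F^2-\|A_kB\|_F^2)$. So $(M_k\Pi_{kt})_{k\le t}$ is a martingale. This gives $\mathbb EM_t=\Pi_{1t}$ and
$$\mathbb E\|M_s\Pi_{st}\|_F^2=d\kappa_{1t}+d\sum_{k<s}q_k(\kappa_{k+1,t}-\kappa_{kt}).\tag{4}$$

In the same way, $M_k\Pi_{kT}\beta$ is a martingale starting at $\theta$, whose $k$th increment has expected squared norm $q_k(v_{k+1}-v_k)$. The final step $\hat\theta_{\rm LuPTS}-M_T\beta=U_T^\top(\mathbf Y-\mathbf X_T\beta)$ is a further martingale increment and contributes $q_T(v_{T+1}-v_T)$. This proves unbiasedness and the equality in (1).

By Cauchy–Schwarz,
$$\|\Pi_{1t}\|_F^2=\mathbb E\langle U_t,\mathbf X_t\Pi_{1t}^\top\rangle\le\sqrt{mq_t}\,\|\Pi_{1t}\|_F .$$
Thus $q_t\ge\|\Pi_{1t}\|_F^2/m\ge v_1/(mv_t)$. Summing $(v_{t+1}-v_t)/v_t\ge\log(v_{t+1}/v_t)$ gives the inequality in (1). ∎

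**Proof of Proposition 1.** (i) Draw the rotation from Haar measure, so that $\omega=\theta/\|\theta\|$ is uniform on the sphere. Let $\bar\omega=\mathbb E[\omega\mid\mathbf X_1,\mathbf Y]$. The smallest average relative error is $1-\mathbb E\|\bar\omega\|^2$.

The uniform law satisfies $\mathbb Ee^{\langle z,\omega\rangle}\le e^{\|z\|^2/(2d)}$. Taking $z=d\bar\omega$ in the variational formula for relative entropy shows that the posterior has divergence at least $d\|\bar\omega\|^2/2$ from the prior.

The expected divergence is the mutual information between $\omega$ and the data. It is at most the divergence, given $\omega$, of the law of $(\mathbf X_1,\mathbf Y)$ from the product of its two Gaussian marginals, which do not depend on $\omega$. That divergence is $\frac m2\log\frac1{1-R^2}$. Hence $\mathbb E\|\bar\omega\|^2\le\frac md\log\frac1{1-R^2}$.

(ii) Before any change of coordinates, the systems of Assumption 1 are exactly the centered Gaussians with positive definite block-tridiagonal precision matrices. They form an exponential family with an open natural parameter set. The statistic consisting of all $S_t$, all $\mathbf X_t^\top\mathbf X_{t+1}$, $\mathbf X_T^\top\mathbf Y$ and $\mathbf Y^\top\mathbf Y$ is therefore complete and sufficient. LuPTS is an unbiased function of it. By the Lehmann–Scheffé theorem, it minimizes every convex risk among unbiased estimators (Lehmann and Casella, 1998, Chapters 1 and 2). ∎

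## B PROOF OF LEMMA 2

**Step 1: Mirroring.** Let $W_k=U_{k-1}-U_k=(I-P_k)U_{k-1}$. Then $\mathbf X_k^\top W_k=0$ and $\mathbb E\|W_k\|_F^2=q_{k-1}-q_k$.

The reflection $J=2P_k-I$ is $\mathcal F_k$-measurable. It fixes $\mathbf X_k$ and $U_k$, and sends $W_k$ to $-W_k$. For $t\ge k$, given $\mathcal F_k$, the matrix $\mathbf X_t-\mathbf X_k\Pi_{kt}$ has i.i.d. centered Gaussian rows. Hence $J\mathbf X_t$ and $\mathbf X_t$ have the same conditional law, and so do $JP_tJ$ and $P_t$.

It follows that $\mathbb E\operatorname{tr}(U_k^\top P_tW_k)$ equals its own negative, so it vanishes. Therefore $\mathbb E\|P_tU_{k-1}\|_F^2=\mathbb E\|P_tU_k\|_F^2+\mathbb E\|P_tW_k\|_F^2$. Summing over $k$,
$$\mathbb E\|P_tU_s\|_F^2=q_t+\sum_{k=s+1}^t\mathbb E\|P_tW_k\|_F^2.\tag{5}$$

**Step 2: A single projection.** Fix $s<t$, and let $u\in\mathbb R^m$ be $\mathcal F_s$-measurable with $\|u\|^2\le\operatorname{tr}S_1^{-1}$. Put
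$$S=S_t,\qquad D=I-\Pi_{st}^\top\Pi_{st},\qquad z=\mathbf X_t^\top u,\qquad\mu=\Pi_{st}^\top\mathbf X_s^\top u,$$
$$p=z^\top S^{-1}z=\|P_tu\|^2,\qquad\phi=\mu^\top S^{-1}z,\qquad\psi=\mu^\top S^{-1}\mu,\qquad a=\operatorname{tr}(DS^{-1}).$$
We claim that
$$\mathbb E[p-\phi]=\mathbb E\big[(\|u\|^2-p)\,a-z^\top S^{-1}DS^{-1}z\big],\tag{6}$$
$$\mathbb E[\phi-\psi]=-\mathbb E\big[a\phi+\mu^\top S^{-1}DS^{-1}z\big].\tag{7}$$

Condition on $\mathcal F_s$. Both identities are homogeneous of degree two in $u$, so we may take $\|u\|=1$. Then $S=S^-+zz^\top$, where $S^-=\mathbf X_t^\top(I-uu^\top)\mathbf X_t$ is almost surely positive definite and independent of $z\sim\mathcal N(\mu,D)$.

For fixed $S^-$, the maps $z\mapsto S^{-1}z$ and $z\mapsto S^{-1}\mu$ are smooth and bounded. Their Jacobians are
$$(1-p)S^{-1}-S^{-1}zz^\top S^{-1}\qquad\text{and}\qquad-\phi S^{-1}-S^{-1}z\mu^\top S^{-1},$$
which are also bounded. The identity $\mathbb E[(z-\mu)^\top f(z)]=\mathbb E\operatorname{tr}(D\nabla f(z))$ of Stein (1981) now gives (6) and (7). All terms are integrable by (F3).

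Let $\alpha=\operatorname{tr}D/(m-d-1)$, so that $1/(1+\alpha)=g_{st}$. Let $\xi=|a-\alpha|+\|S^{-1}\|$. Using $0\preceq D\preceq I$, $0\le p\le\|u\|^2$ and $|\phi|\le\sqrt{p\psi}$, we obtain from (6) and (7)
$$\big|(1+\alpha)\mathbb Ep-\mathbb E\phi-\alpha\mathbb E\|u\|^2\big|\le\mathbb E\big[\xi\|u\|^2\big],\qquad\big|(1+\alpha)\mathbb E\phi-\mathbb E\psi\big|\le\mathbb E\big[\xi\sqrt\psi\,\|u\|\big].$$
Eliminating $\mathbb E\phi$ gives
$$\big|\mathbb Ep-(1-g_{st})\mathbb E\|u\|^2-g_{st}^2\mathbb E\psi\big|\le2\,\mathbb E\big[\xi(\|u\|^2+\psi)\big].\tag{8}$$

Next we bound $\xi$. By (F1), $\|S^{-1}\|\le C/m$ outside an event of probability $e^{-cm}$, where $C=4(1-\sqrt{\gamma_0})^{-2}$. In an eigenbasis of the deterministic matrix $D$, each diagonal entry of $S^{-1}$ is distributed as $1/\chi^2_{m-d+1}$. Chi-square concentration and a union bound over these $d$ entries show that $\xi\le\varepsilon/4$ outside an event of probability $e^{-cm}$. By (F3), the right side of (8) is at most
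$$\tfrac\varepsilon2\,\mathbb E\big[\|u\|^2+\psi\big]+e^{-cm}.$$

**Step 3: Combining the steps.** Apply this bound to the columns of $U_s$ and sum. The sum of the terms $\mathbb E\psi$ is
$$H_{st}:=\mathbb E\operatorname{tr}\big(M_s\Pi_{st}S_t^{-1}\Pi_{st}^\top M_s^\top\big).$$
For $s<k<t$, apply it also to the columns of $W_k$, with $k$ in place of $s$. There $\mu=0$. The term $k=t$ of (5) vanishes, as does $1-g_{tt}$. Substituting in (5),
$$(1-g_{st})q_s+g_{st}^2H_{st}=q_t+\sum_{k=s+1}^t(1-g_{kt})(q_{k-1}-q_k)+\text{error}.$$
The differences $q_{k-1}-q_k$ are nonnegative and sum to at most $q_s$. So the error is at most $\frac\varepsilon2(2q_s+H_{st})+(t-s)e^{-cm}$ in absolute value. Summation by parts gives (2).

Finally, $M_1=I$ and (F2) give $H_{1t}=\kappa_{1t}q_1$. The bound on $\|S_t^{-1}\|$ and (F3) give $H_{st}\le\frac Cm\mathbb E\|M_s\Pi_{st}\|_F^2+e^{-cm}$. With (4), this proves (3). ∎

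## C PROOF OF THEOREM 1

Let $x_t=q_tr^{1-t}$. By (1),
$$\mathcal E(\hat\theta_{\rm LuPTS})=\sum_{t\le T}x_t\omega_t,\qquad\omega_t=r^{t-1}\,\frac{v_{t+1}-v_t}{v_1}.$$
By Assumption 2(b), $0\le\omega_t\le C_0/r$, and $\omega_t\to(1-r)/r$ for each fixed $t$. Define
$$\bar g_n=\frac{1-\gamma}{1-\gamma\bar\kappa_n},\qquad h_n=\bar g_n^2\bar\kappa_nr^{-n}\quad(n\ge0),\qquad f_n=(\bar g_{n-1}-\bar g_n)r^{-n}\ge0\quad(n\ge1).$$
Since $T=o(m)$, we have $Tr^{-T}e^{-cm}\to0$ for every $c>0$.

**Step 1: Fixed times.** Apply Lemma 2 with $s=1$ and arbitrary $\varepsilon$. By induction on $t$, $x_t\to\bar x_t$, where
$$\bar x_t=\frac\gamma{1-\gamma}\,h_{t-1}+\sum_{j=1}^{t-1}f_j\,\bar x_{t-j}.\tag{9}$$
Let $F=\sum_nf_n$. Writing $\bar g_n=(1-\gamma)\big(1+\frac{\gamma\bar\kappa_n}{1-\gamma\bar\kappa_n}\big)$ and shifting the summation index gives
$$F=\gamma+(1-\gamma)\Phi(\gamma).$$
Differentiating $\Phi$ term by term gives $\sum_nh_n=(1-\gamma)^2\frac r{1-r}\Phi'(\gamma)$.

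All terms in (9) are nonnegative, so $\sum_t\bar x_t=\frac\gamma{1-\gamma}\big(\sum_nh_n\big)\sum_{i\ge0}F^i$. Since $1-F=(1-\gamma)(1-\Phi(\gamma))$,
$$\frac{1-r}r\sum_{t\ge1}\bar x_t=\begin{cases}\dfrac{\gamma\Phi'(\gamma)}{1-\Phi(\gamma)}&\text{if }\gamma<\gamma_c,\\[1ex]\infty&\text{if }\gamma\ge\gamma_c.\end{cases}\tag{10}$$
By Fatou's lemma, the error diverges when $\gamma\ge\gamma_c$.

**Step 2: The tail below the threshold.** Let $\gamma<\gamma_c$, so $F<1$, and put $\eta=b/r<1$. Fix $L$ and $\varepsilon$, to be chosen below. For $L<t\le T$, apply (2) and (3) with $s=t-L$ and multiply by $r^{1-t}$. By Assumption 2(a), for all large $m$ and all such $t$,
$$x_t\le y_t+\sum_{j=1}^{t-1}w_jx_{t-j},\tag{11}$$
where
$$w_j=\begin{cases}f_j+2\varepsilon r^{-L}&j\le L,\\ C_1(\eta^j+1/d)&j>L,\end{cases}\qquad y_t=C_1(\eta^t+1/d)+(L+2)r^{-T}e^{-cm}.$$
The constant $C_1$ depends on neither $L$ nor $\varepsilon$. Hence
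$$\sum_{j\le T}w_j\le F+2L\varepsilon r^{-L}+\frac{C_1\eta^L}{1-\eta}+\frac{C_1T}d .$$
We have $T/d\to0$. Choose $L$ large and then $\varepsilon$ small, so that this sum is at most some $\rho<1$ for all large $m$.

For $N\ge L$, let $\Sigma_N=\sum_{N<t\le T}x_t$. Summing (11) over $N<t\le T$ gives
$$(1-\rho)\Sigma_N\le\sum_{N<t\le T}y_t+\sum_{i\le N}x_i\sum_{N-i<j\le T}w_j .$$
There is a constant $C_2$ such that $\limsup_m\sum_{n<j\le T}w_j\le C_2\eta^n$ for every $n\ge0$, and the same bound holds for $y$. Therefore
$$(1-\rho)\limsup_m\Sigma_N\le C_2\Big(\eta^N+\sum_{i\le N}\bar x_i\,\eta^{N-i}\Big).$$
The right side tends to zero as $N\to\infty$, because $(\bar x_i)$ is summable. Together with Step 1 and the bound on $\omega_t$, this shows that the error converges to (10). This proves (i).

**Step 3: Growth above the threshold.** Let $\gamma>\gamma_c$, so $F>1$. Take the smallest $L$ with $f_1+\dots+f_L>1$. Then $f_L>0$, so $\bar x_{L+1}>0$ by (9). Since $q_t$ is nonincreasing, $\bar x_1,\dots,\bar x_L$ are positive too.

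Apply (2) with $s=t-L$ and a small $\varepsilon<(1-\gamma)^2/2$. For large $m$, the term $(g_{st}^2-\varepsilon)H_{st}$ is nonnegative and can be dropped from the lower bound. The coefficients $(g_{t-j+1,t}-g_{t-j,t})r^{-j}$ are nonnegative and converge to $f_j$ uniformly in $t$. The error $\varepsilon q_s$ can be absorbed in the coefficient with $j=L$, since $f_L>0$. Thus there are constants $w_j'\ge0$ with $\sum_{j\le L}w_j'>1$ such that
$$x_t\ge\sum_{j=1}^Lw_j'x_{t-j}-Lr^{-T}e^{-cm},\qquad L<t\le T.$$

Choose $\zeta>1$ with $\sum_jw_j'\zeta^{-j}>1$. Choose $c_0>0$ with $x_t\ge c_0\zeta^t$ for $t\le L$ and all large $m$. The subtracted term tends to zero, so induction extends this bound to all $t\le T$. Finally, by (1) and monotonicity of $q_t$,
$$\mathcal E(\hat\theta_{\rm LuPTS})\ge q_T\,\frac{v_{T+1}-v_1}{v_1}\ge c_0\zeta^Tr^{T-1}\big(C_0^{-1}r^{-T}-1\big).$$
This grows exponentially in $T$, which proves (ii). ∎

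## D PROOF OF THEOREM 2

Let $\sigma^2=(1-r)/r$. The hypotheses give $\sigma^2dT/m\to\lambda$, $d/m\to0$ and $T/m\to0$. In $\mathcal C$ we have $\kappa_{st}=r^{t-s}$ and $v_t=r^{T+1-t}$. All estimates below are uniform over $\mathcal C$.

**Part (i).** Let $x_t=q_tr^{1-t}$ and $n_t=1+\sigma^2\sum_{k<t}x_k$. Equations (1) and (4) become
$$\mathcal E(\hat\theta_{\rm LuPTS})=n_{T+1}-1,\qquad\mathbb E\|M_t\|_F^2=dr^{t-1}n_t .$$
Since $U_t=P_tU_t=\mathbf X_tS_t^{-1}M_t^\top$, we have $\|U_t\|_F^2=\operatorname{tr}(M_tS_t^{-1}M_t^\top)$.

Fix $\varepsilon>0$. By (F1), $\|mS_t^{-1}-I\|\le\varepsilon$ outside an event of probability $e^{-cm}$. By (F3),
$$|mq_t-dr^{t-1}n_t|\le\varepsilon\,dr^{t-1}n_t+e^{-cm}.$$
Now $n_t\ge1$ and $r^{-T}e^{-cm}\to0$. So for large $m$ and every $t\le T$, the ratio $n_{t+1}/n_t$ lies between the two values $1+(1\pm2\varepsilon)\sigma^2d/m$. Multiplying these ratios and letting $\varepsilon\to0$ gives $n_{T+1}\to e^\lambda$.

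**Part (ii): A common estimate.** Write $\mathbf X_{t+1}=(\sqrt r\,\mathbf X_t+\sqrt{1-r}\,\mathbf G_t)O_t$, where $\mathbf G_t$ is standard Gaussian and independent of $\mathcal F_t$. Then
$$\mathbf X_t^\top\mathbf X_{t+1}=m\sqrt r\,(I+\Delta_t)O_t,\qquad\Delta_t=(S_t/m-I)+\Gamma_t,\qquad\Gamma_t=\sigma\,\mathbf X_t^\top\mathbf G_t/m .$$
Applying (F1) to the $m\times2d$ matrix $[\mathbf X_t,\mathbf G_t]$ gives, for each fixed $\varepsilon>0$,
$$\mathbb P(\|\Delta_t\|>\varepsilon)\le e^{-cm},\qquad\mathbb E\|\Delta_t\|^3=O\big((d/m)^{3/2}\big).\tag{12}$$

**Lower bound.** We first show the following. If $O$ has density proportional to $\exp\operatorname{tr}(B^\top O)$ with respect to Haar measure on the orthogonal group, then $\nu=\|\mathbb EO\|$ satisfies
$$(d-1)\nu\le2\|B\|(1-\nu^2).\tag{13}$$

By a singular value decomposition, we may take $B$ diagonal. Conjugation by diagonal sign matrices then preserves the law of $O$, so $\mathbb EO$ is diagonal. Pick $i$ with $|\mathbb EO_{ii}|=\nu$.

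For $j\ne i$, Haar measure is invariant under $O\mapsto\exp\big(\tau(e_ie_j^\top-e_je_i^\top)\big)O$. Differentiating the integral of $O_{ji}\exp\operatorname{tr}(B^\top O)$ at $\tau=0$ gives
$$\mathbb EO_{ii}=\mathbb E\big[B_{ii}O_{ji}^2-B_{jj}O_{ji}O_{ij}\big].$$
Sum over $j\ne i$, and use $\sum_{j\ne i}O_{ji}^2=\sum_{j\ne i}O_{ij}^2=1-O_{ii}^2$ with Cauchy–Schwarz. This gives $(d-1)\nu\le2\|B\|\,\mathbb E(1-O_{ii}^2)$. Jensen's inequality then gives (13).

Now fix $\beta$ and draw $O_1,\dots,O_{T-1}$ independently from Haar measure. The likelihood factorizes over $t$. Given the data, the $O_t$ are therefore independent, with densities of the form above and $B_t=\frac{\sqrt r}{1-r}\mathbf X_t^\top\mathbf X_{t+1}$. Let $\bar O_t$ be their posterior means. The posterior mean of $\theta$ is $r^{(T-1)/2}\bar O_1\cdots\bar O_{T-1}\beta$, and $\|\theta\|^2=r^T$. So the Bayes relative error is at least
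$$1-\mathbb E\prod_{t<T}\|\bar O_t\|^2 .$$

By (12), all $\|B_t\|\le(1+\varepsilon)m/\sigma^2$ outside an event of probability $Te^{-cm}\to0$. In that case (13) gives
$$\|\bar O_t\|\le e^{-\operatorname{arsinh}(a/2)},\qquad a=\frac{\sigma^2(d-1)}{2(1+\varepsilon)m}.$$
Here $a\to0$ and $Ta\to\lambda/(2+2\varepsilon)$. The product never exceeds one, so its expectation is at most $e^{-\lambda/(2+2\varepsilon)}+o(1)$. Letting $\varepsilon\to0$ shows that the minimax error is at least $1-e^{-\lambda/2}-o(1)$.

**Upper bound.** Let $\hat O_t$ be the orthogonal polar factor of $\mathbf X_t^\top\mathbf X_{t+1}$, which is the Procrustes fit of Schönemann (1966). Use the estimator
$$\tilde\theta=e^{-\lambda/4}\,r^{(T-1)/2}\,\hat O_1\cdots\hat O_{T-1}\hat\beta .$$
Put $K_t=(\Delta_t-\Delta_t^\top)/2=(\Gamma_t-\Gamma_t^\top)/2$. Expanding $Z(Z^\top Z)^{-1/2}$ at $Z=I+\Delta_t$ gives
$$\hat O_tO_t^\top=I+K_t+\tfrac12K_t^2-\tfrac14\big(\Delta_t^2-(\Delta_t^\top)^2\big)+O(\|\Delta_t\|^3).$$
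The remainder bound holds in operator norm with a universal constant. For small $\Delta_t$ it follows from the power series, and otherwise from $\|\hat O_t\|=1$.

Given $\mathcal F_t$, the matrix $\Gamma_t$ has mean zero, and $\Gamma_t^2$, $\Gamma_t\Gamma_t^\top$ and $\Gamma_t^\top\Gamma_t$ have means $\sigma^2/m^2$ times $S_t$, $dS_t$ and $(\operatorname{tr}S_t)I$, respectively. Hence $K_t$ and $\Delta_t^2-(\Delta_t^\top)^2$ have conditional mean zero, and
$$\mathbb E[K_t^2\mid\mathcal F_t]=-\frac{\sigma^2}{4m^2}\big((d-2)S_t+(\operatorname{tr}S_t)I\big).$$
By (F1), $\mathbb E\|S_t/m-I\|=O(\sqrt{d/m})$. With (12), we obtain
$$\mathbb E[\hat O_t\mid\mathcal F_t]=\Big(1-\frac{\sigma^2(d-1)}{4m}\Big)O_t+\Xi_t,\qquad\mathbb E\|\Xi_t\|=O\big((d/m)^{3/2}\big).$$

The product $\hat O_1\cdots\hat O_{t-1}$ is orthogonal and $\mathcal F_t$-measurable, so these errors at most add up. Since $T(d/m)^{3/2}\to0$,
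$$\big\|\mathbb E[\hat O_1\cdots\hat O_{T-1}]-e^{-\lambda/4}O_1\cdots O_{T-1}\big\|\to0 .$$
Also $\mathbb E\|\hat\beta-\beta\|^2=(1-r)d/(m-d-1)\to0$, so replacing $\hat\beta$ by $\beta$ changes the relative error by $o(1)$. Expanding the square,
$$\mathcal E(\tilde\theta)\to e^{-\lambda/2}-2e^{-\lambda/2}+1=1-e^{-\lambda/2}.$$
This matches the lower bound. ∎
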